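# Online robust non-stationary estimation beyond the breakdown point

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator watches a stream in which samples of a drifting, heavy-tailed source are mixed with adversarial ones. After each sample it estimates the minimizer of the source's smooth, strongly convex risk. Sankararaman and Narayanaswamy showed that $\Lambda$ corruptions force total error $\Omega(\Lambda D)$ on a domain of diameter $D$. We show that this cost can be confined to the corrupted rounds. On the clean rounds, with high probability, our estimator has total error

$$\widetilde O\big(D+\Phi+\sigma\sqrt T+(\sigma^2T^2\Phi)^{1/3}+\sqrt{\nu T\Lambda}\big).$$

Here $T$ is the stream length, $\Phi$ is the drift, and $\sigma^2$ and $\nu$ bound the trace and the operator norm of the gradient covariance. The corruption term involves neither the diameter nor the dimension, and the bound holds even when most of the stream is corrupted. The estimator needs $D,\sigma,\nu$ and the curvature constants, but not $\Phi$ or $\Lambda$. For a fixed condition number, its time and memory per round are the dimension times a polynomial in $\sigma^2/\nu$, $D/\sqrt\nu$ and $\log T$.

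One run also tracks many unlabeled, adversarially interleaved sources at once, with no separation assumption. For mean estimation in $\mathbb R^d$ we prove matching lower bounds, for clean fractions down to $1/d$. We also determine the price of not knowing how rare a source is.

## 1 Introduction

A monitoring system that meets a run of unusual samples cannot tell whether the world has changed or the data are corrupted. Sankararaman and Narayanaswamy [1] formalized estimation under drift, heavy tails and corruption, and turned this ambiguity into a lower bound: each corruption can cost a constant fraction of the diameter. Once a constant fraction of the stream is corrupted, no estimator improves on a fixed guess by more than a constant factor in the worst case.

That argument charges the estimator on rounds in which it was shown a fake sample. Often the estimate serves as a baseline for the sample in hand, and the main requirement is that *genuine* samples receive accurate baselines. We ask how much an adversary can harm those samples.

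The harm turns out to be governed by the noise in a single direction. The estimator never decides between drift and corruption. It maintains many explanations of the stream, and the current sample chooses among them. The difficulty is to keep improving the right explanation without knowing which it is, while keeping the choice narrow enough for one heavy-tailed sample to make.

### 1.1 Problem Setup

**Sequential interaction protocol.** Fix a loss $\mathcal L(x,\theta)$ and a closed convex set $\Theta\subseteq\mathbb R^d$. Each round $t=1,\dots,T$ has three steps.

1. An adversary who knows the entire past chooses $a_t\in\{0,1\}$. If $a_t=1$, it also chooses a law $\mathbb P_t$, and the source *emits* a fresh sample $Z_t\sim\mathbb P_t$.
2. The adversary sees $Z_t$, if there is one, and chooses the observation $X_t$.
3. The estimator sees $X_t$ and outputs $\theta_t\in\Theta$, possibly using fresh randomness.

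The risk is $\mathcal R_t(\theta)=\mathbb E_{Z\sim\mathbb P_t}\mathcal L(Z,\theta)$, and its minimizer is $\theta_t^*$. A round is *clean* if $a_t=1$ and $X_t=Z_t$. Write $S$ for the set of clean rounds, and

$$n=|S|,\qquad N=\textstyle\sum_t a_t,\qquad \Lambda=T-n.$$

The model of [1] is the case $N=T$, with the laws fixed in advance. Rounds with $a_t=0$ allow injected samples and other sources.

**Performance measure.** The *inlier regret* is

$$\mathrm{Reg}_S=\sum_{t\in S}\|\theta_t-\theta_t^*\|.$$

This is the regret of [1], restricted to clean rounds as in van Erven et al. [2].

**Distribution shift.** With sums over consecutive clean rounds $t<t'$, let

$$\Phi=\sum\|\theta^*_{t'}-\theta^*_t\|,\qquad \Phi^\nabla=\sum\sup_\theta\|\nabla\mathcal R_{t'}(\theta)-\nabla\mathcal R_t(\theta)\|.$$

The two coincide for mean estimation, where $\mathcal L(x,\theta)=\frac12\|x-\theta\|^2$.

### 1.2 Main Contributions

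The upper bounds hold under Assumptions 2.1–2.3, which include known bounds on the noise.

1. **Regret at every corruption level.** In the model of [1], corruption adds $\widetilde O(\sqrt{\nu T\Lambda})$ to the inlier regret, for every unknown $\Lambda$ (Theorem 5.1). With 99% of the stream corrupted, this is $\widetilde O(\sqrt\nu)$ per clean round. A raw isotropic sample has error about $\sqrt{\nu d}$.
2. **Many sources at once.** When $k$ drifting sources share a stream without labels, the missing labels cost $\widetilde O(\sqrt{\nu k})$ per round (Corollary 5.3).
3. **Lower bounds.** The regret bound is minimax up to logarithms for mean estimation, in the range given in Theorem 2.4. Adapting to the rarity of a source has a polynomial price, which our algorithm matches (Proposition 6.1). Some knowledge of the noise is necessary, and so is superlinear memory (Propositions 6.2 and 6.3).
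4. **Techniques.** We introduce a gradient denoiser whose key properties hold on every input sequence. We also give a voting rule that lets one sample choose from a large pool at logarithmic cost.

| Work | Rounds charged | Drift | Cost of corruption |
|---|---|---|---|
| [1], Corollary 5.3 and Proposition 2.6 | all | yes | order $T^{3/4}\Lambda$, with $\Omega(\Lambda D)$ necessary |
| [2] (excess loss) | clean, output before the sample | no | order $\Lambda D\times$ gradient norm |
| Theorems 2.4 and 5.1, $N=T$ | clean, output after the sample | yes | $\widetilde\Theta(\sqrt{\nu T\Lambda})$ |

*Table 1: Corruption at adversarial times. The rows use different performance measures. Corollary 5.4 converts ours to that of [1].*

### 1.3 Motivating application

Telemetry from a shared service interleaves many workloads. Each drifts, and a record need not say which workload produced it. From the viewpoint of one workload, almost the whole stream is corruption. Small inlier regret for every workload means that records are compared with the current baseline of their own source.

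**Organization of the Paper.** Section 2 gives the assumptions and the benchmark, and Section 3 the algorithm. Sections 4 and 5 state the upper bounds. Section 6 examines their limits, and Sections 7 and 8 discuss related work and open problems. Sections 9–12 contain the proofs.

## 2 Formalizing the goal

### 2.1 Model Assumptions

**Assumption 2.1 (Curvature).** Each $\mathcal L(x,\cdot)$ is continuously differentiable. Each $\mathcal R_t$ is $1$-strongly convex and $\kappa$-smooth on $\Theta$, with $\kappa$ known, and $\nabla\mathcal R_t(\theta^*_t)=0$.

A general strong convexity constant $m$ is handled by dividing the loss by $m$. The condition on the gradient is also used in [1, Section 17]. Individual losses need not be convex.

**Assumption 2.2 (Radius).** For known $\theta_0\in\Theta$ and $D>0$, we always have $\|\theta_t^*-\theta_0\|\le D$.

**Assumption 2.3 (Second moment).** For each $\theta\in\Theta$ and $Z\sim\mathbb P_t$, the vector $\nabla\mathcal L(Z,\theta)$ has mean $\nabla\mathcal R_t(\theta)$ and covariance at most $\Sigma$. We know numbers $0<\nu\le\sigma^2$ with $\|\Sigma\|\le\nu$ and $\operatorname{tr}\Sigma\le\sigma^2$.

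Throughout, $T\ge2$ and $0<\delta\le1/2$. The notation $\widetilde O$ hides a polynomial in $\kappa$ and $\log(T/\delta)$, and nothing else.

### 2.2 Target benchmark for algorithm design

We seek, with probability $1-\delta$,

$$\mathrm{Reg}_S\le\widetilde O\Big(D+\Phi+\underbrace{\sigma\sqrt N}_{\text{sampling}}+\underbrace{(\sigma^2Nn\Phi)^{1/3}}_{\text{drift}}+\underbrace{\sqrt{\nu N\Lambda}}_{\text{corruption}}\Big).\tag{1}$$

### 2.3 Why is (1) the right benchmark?

In an *$(\alpha,\beta)$-stream*, the rounds independently have an emission with probability $\beta$ and are clean with probability $\alpha\le\beta$. Thus $\mathbb EN=\beta T$ and $\mathbb En=\alpha T$.

**Theorem 2.4 (Lower bound).** Consider mean estimation with $\Sigma=\nu I_d$ and $\sigma^2=\nu d$. Let $\alpha T\ge1$, $D\ge\sigma\sqrt{\beta/\alpha}$ and $0\le\bar\Phi\le\sigma T\sqrt{\alpha\beta}$. Suppose that either $1/\alpha\in\{2,\dots,d\}$, or $\alpha>1/2$ and $\beta=1$. Then for every estimator there is an $(\alpha,\beta)$-stream with $\Phi\le\bar\Phi$ on which

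$$\mathbb E\,\mathrm{Reg}_S=\Omega\Big(\sigma\sqrt{\beta T}+(\sigma^2\alpha\beta T^2\bar\Phi)^{1/3}+T\sqrt{\nu\beta(1-\alpha)}\Big).$$

In this range $\bar\Phi$ is at most the middle term. So the theorem matches all of (1) whenever $D\le\sigma\sqrt{\beta T}$.

## 3 The propose-and-vote algorithm

The algorithm has a depth parameter $h$. We treat two settings together, each with its own drift measure $\Psi$.

- **(A)** $\Theta$ is arbitrary, $h=1+\lceil256\kappa^3\ln\kappa\rceil$, and $\Psi=\Phi$.
- **(B)** $\Theta=\mathbb R^d$, $h=1$, and $\Psi=\Phi^\nabla$.

Setting (A) does not charge for changes in the shape of the risk. Setting (B) has running time polynomial in $\kappa$ as well. Put

$$\eta=\frac1{128\kappa^3},\quad H=\lceil\log_2(16\kappa^3T)\rceil,\quad \Gamma=(H+1)^2,\quad \mathcal N=2T(T\Gamma+1)^h,$$

$$\omega=\frac1{T\mathcal N},\quad L=3\log_2\frac{2T\mathcal N}\delta,\quad K=\frac{2^{15}\kappa^2hHL}\eta,\quad \varrho=\frac{100\kappa}\eta .$$

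**The denoiser.** A denoiser has thresholds $\tau\le G$ and a matrix $A$, initially zero. Let $\varepsilon=\tau^2/G^2$ and

$$P=\varepsilon e^A(I+\varepsilon e^A)^{-1}.$$

It *accepts* an input $y$ if $\|y\|\le G$ and $y^\top Py\le\tau^2$. It then returns $v=Py$ and adds $(y-v)(y-v)^\top/G^2$ to $A$. Otherwise it returns $v=0$ and leaves $A$ unchanged.

**Algorithm 1 (one resolution $r$, with parameters $\nu,\sigma$ and $\lambda\ge1$).** Set

$$q=\sqrt\nu/r,\qquad B=\lceil\lambda/q\rceil,\qquad W=B\lceil\sigma^2/(\nu B)\rceil.$$

Divide time into *epochs* of $W$ rounds, and epochs into *blocks* of $B$ rounds.

The *candidates* are one *incumbent* $\iota$ and a set of *nodes*. A node is a point of $\Theta$ with a depth in $\{0,\dots,h\}$. A node of depth below $h$ is born with $\Gamma$ fresh denoisers, one for each pair $\tau=2^ir$, $G=2^j\tau$ with $0\le i,j\le H$.

On receiving a function $f_t$, do the following.

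1. If an epoch begins, delete all nodes. In the first epoch set $\iota=\theta_0$. Later, let $\iota$ be the output of the previous epoch that centers the smallest ball containing more than half of that epoch's outputs.
2. If a block begins, give $\iota$ weight $1$ and each node weight $\omega$.
3. **Vote.** Sort the candidates by increasing $f_t$. Let the distribution $p_t$ be the first unit of weight in this order, splitting the last candidate if needed. Output $z_t\sim p_t$, and add $p_t$ to the weights.
4. **Propose.** For each existing node $c$ of depth below $h$, feed $\nabla f_t(c)$ to each of its denoisers. Each returned $v$ creates a child $\Pi_\Theta(c-\eta v)$ of the next depth.
5. Create nodes of depth zero at $z_t$ and at $\theta_0$. All new nodes get weight $\omega$ and take part from the next round.

**Algorithm 2 (all resolutions, with parameter $\lambda\ge1$).** For each $r_j=2^{-j}D$ with $0\le j\le\lceil\log_2T\rceil$, let $b=\lceil(32K)^2\nu/r_j^2\rceil$.

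- If $b=1$, run Algorithm 1 on $f_t=\mathcal L(X_t,\cdot)$ with parameters $(\nu,\sigma,\lambda)$. Let $\theta_t^{(j)}$ be its current output.
- If $b>1$, run it on the average losses of consecutive batches of $b$ rounds, with parameters $(\nu/b,\sigma/\sqrt b,1)$. Let $\theta_t^{(j)}$ be its output on the batch before the one containing $t$, or $\theta_0$ if there is none.

Set $\theta_t^{(-1)}=\theta_0$. Output $\theta_t^{(j)}$ for the largest $j\ge-1$ such that $\|\theta_t^{(i)}-\theta_t^{(i-1)}\|\le3\varrho r_i$ for all $0\le i\le j$.

**Intuition.** Every sample proposes gradient steps, so the pool contains the steps that the source would take. A vote is made from total weight at most $2B$, which limits overfitting to one sample. A candidate that keeps beating the output keeps doubling its weight, so it cannot be overlooked for long.

## 4 Mistake bounds at a single resolution

For $r=r_j$, let $M_r$ count the clean rounds with $\|\theta_t^{(j)}-\theta^*_t\|>\varrho r$.

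**Theorem 4.1.** Under Assumptions 2.1–2.3, in setting (A) or (B), the following holds at all resolutions with probability at least $1-\delta$. Let $J=1+\kappa\Psi/r$.

(a) If $b=1$, then $rM_r\le O(K)\big(rJ+\sigma\sqrt{NJ}+\sqrt\nu\,Y\big)$ with $Y=\lambda N+T/\lambda$. If also $\lambda=1$, this holds with $Y=\Lambda$.

(b) If $b>1$, then $rM_r\le O(K^3)\big(\nu(J+\Lambda)/r+\sigma\sqrt{TJ}\big)$.

### 4.1 Proof sketch and technical innovations

We cut time into at most $J$ intervals on which the target barely moves. On each, we follow a chain of nodes towards the target.

The denoiser removes little in total along any fixed direction, whatever the adversary feeds it. So a clean sample soon proposes a better child. After $h$ steps, a vote returns a comparable point of depth zero, which stops the pool from growing exponentially. The waiting times are counted in clean rounds, so no assumption on their spacing is needed.

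This argument alone leaves a term linear in $T$, even when $\Lambda=0$. The incumbent removes it. When the incumbent is accurate, clean samples give distant candidates so little weight that their total weight is controlled by the number of corruptions. The full proof is in Section 11.

## 5 Regret bounds at every corruption level

**Theorem 5.1 (Main result).** Under Assumptions 2.1–2.3, in setting (A) or (B), Algorithm 2 satisfies, with probability at least $1-\delta$,

$$\mathrm{Reg}_S\le\widetilde O\Big(D+\Psi+\sigma\sqrt N+(\sigma^2Nn\Psi)^{1/3}+\mathcal C\Big),\qquad \mathcal C=\sqrt\nu\,\Big(\lambda N+\frac T\lambda\Big).$$

If $\lambda=1$, the bound also holds with $\mathcal C=\sqrt{\nu T\Lambda}$. The memory and the time per round are

$$d\cdot\big(\sigma^2/\nu+\lambda D/\sqrt\nu+\kappa\log(T/\delta)\big)^{O(h)}.$$

Here we use real arithmetic with exact eigendecompositions, and count a loss evaluation, gradient or projection as $O(d)$ operations.

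**Corollary 5.2 (The benchmark).** With $\Psi$ in place of $\Phi$, the choice $\lambda=1$ achieves (1) whenever $N\ge T/2$. This includes the model of [1] at every corruption level. If $N<T/2$, then $\Lambda>T/2$, and any $\lambda$ within a constant factor of $\sqrt{T/N}$ achieves (1).

**Corollary 5.3 (Unlabeled sources).** Let $k$ sources satisfy the assumptions. An adversary interleaves them adaptively and may inject other samples, but replaces none. Source $i$ has $n_i$ samples and drift $\Psi_i$. Run Algorithm 2 with $\lambda=\sqrt k$. With probability at least $1-k\delta$, every source has regret

$$\widetilde O\Big(D+\Psi_i+\sigma\sqrt{n_i}+(\sigma^2n_i^2\Psi_i)^{1/3}+\sqrt{\nu k}\,(n_i+T/k)\Big).$$

This follows by applying the theorem to each source. The first four terms are the benchmark for that source observed alone. The last terms sum to at most $2T\sqrt{\nu k}$. The trajectories may cross or merge.

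**Corollary 5.4 (All rounds).** In the model of [1], with $\Theta$ of diameter $D$, setting (A) and $\lambda=1$ give, with probability at least $1-\delta$,

$$\sum_{t=1}^T\|\theta_t-\theta^*_t\|\le\widetilde O\big(D+\Phi+\sigma\sqrt T+(\sigma^2T^2\Phi)^{1/3}+\sqrt{\nu T\Lambda}\big)+\Lambda D .$$

Indeed, each corrupted round costs at most $D$. This gives the dependence on $T$ and $\Phi$ asked for in the second and third open problems of [1], although with known noise bounds and more memory than that paper allows.

## 6 Insights and remarks

The propositions below concern mean estimation with no drift and no replaced samples.

**The price of not knowing how rare a source is.** A large $\lambda$ favors rare sources and a small $\lambda$ favors common ones. No estimator escapes this trade-off.

**Proposition 6.1.** Let $2\le k\le d$, $1\le\lambda\le\sqrt k$ and $D\ge k\sqrt\nu$. For every estimator there is a source with covariance at most $\nu I$ for which one of the following holds.

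- It emits with probability $1/2$, and $\mathbb E\,\mathrm{Reg}_S\ge\lambda\sqrt\nu\,T/6$.
- It emits with probability $1/(2k)$, and $\mathbb E\,\mathrm{Reg}_S\ge\sqrt\nu\,T/(6\lambda)$.

Up to constants, these are the values of $\sqrt\nu(\lambda N+T/\lambda)$ for the two sources.

**Some knowledge of the noise is necessary.**

**Proposition 6.2.** There are three one-dimensional instances, an uncorrupted source of variance $D^2$ and two noiseless sources, such that any one estimator has $\mathbb E\,\mathrm{Reg}_S\ge TD/3$ on one of them.

Given suitable noise bounds, Theorem 5.1 yields $\widetilde O(D\sqrt T)$ on each instance.

**Linear memory is not enough.**

**Proposition 6.3.** Let $\sigma^2=\nu d$ and $D\ge\sigma/2$. Suppose that each round comes from a uniformly random one of $k$ sources $\mathsf N(\mu_i,\nu I_d)$. If an estimator keeps at most $kd/100$ bits between rounds, then for some choice of means its expected average error is at least $\sigma/5$.

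For long streams Corollary 5.3 gives average error $\widetilde O(\sigma\sqrt{k/d})$. Hence a polynomial dependence of the memory on $\sigma^2/\nu$ cannot be avoided.

## 7 Related Work

The closest work is [1], whose model and questions we build on. Its clipped SGD is much cheaper than our algorithm and needs no noise bound.

Van Erven et al. [2] introduced regret on inlier rounds in online convex optimization. Their learner acts before seeing the sample, and they prove that each outlier then costs the diameter times the gradient norm. Zhang and Cutkosky [3] treat corrupted gradients on unbounded domains. Drift is studied in [4], and together with heavy tails in [5]. Change detection under heavy tails and contamination is studied in [6]. Streaming robust estimation of a stationary source with a minority of randomly timed outliers is studied in [7]. Adversarial injections appear in sequential classification in [8].

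Learning with a majority of outliers is the subject of list decoding. Charikar, Steinhardt and Valiant [9] observed that trusted samples can select from a list. For strongly convex losses, their Theorem 6.1 assigns an accurate parameter to most inliers. That result is offline and stationary, and assumes a spectral bound holding uniformly over the parameter space. For means, the optimal list-decoding error at inlier fraction $\alpha$ is $\sqrt{\nu/\alpha}$ [10, 11]. When no samples are replaced and $\alpha\le1/2$, the corruption term of (1) has this size per clean round, now with drift and adversarial timing.

Several ingredients adapt known ideas. The denoiser descends from online PCA [12] and from filters based on matrix multiplicative weights [11, 13]. The vote uses weight doubling [14], and is related to mixing past posteriors [15] and to stable committees [16]. The incumbent is the metric median used in [17], and the final selection follows Lepski [18].

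## 8 Conclusions and Open Problems

An adversary who controls most of a stream can harm its genuine samples only by an amount set by the noise in one direction. Our constants are far too large for practical use, and several questions remain.

- Can setting (A) be achieved in time polynomial in $\kappa$?
- Do about $kd$ words of memory suffice for $k$ sources?
- What are the sharp logarithmic factors, and the sharp dependence on $\kappa$?

## 9 Proofs of the lower bounds

We take $\theta_0=0$ and use two facts.

First, suppose that $\mu$ is uniform on $\{\pm a\}$ and the two laws of the data are at total variation distance $\zeta$. Then every estimate of $\mu$ has expected absolute error at least $a(1-\zeta)$. We combine coordinates using $\|x\|\ge\|x\|_1/\sqrt d$.

Second, for $2\le k\le d$, define *atoms* $x_i=\ell\,(e_i-\frac1k\sum_{j\le k}e_j)$ for $i\le k$. Their norms lie in $[\ell/\sqrt2,\ell]$. A uniform atom has mean zero and covariance at most $(\ell^2/k)I$.

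### 9.1 Proof of Theorem 2.4

It suffices to prove the first two terms and the third term separately.

**Sampling and drift.** Let $s^2=\nu\beta/\alpha$. A source with mean $\mu$ has law

$$(1-\alpha/\beta)\,\delta_\mu+(\alpha/\beta)\,\mathsf N(\mu,s^2I),$$

whose covariance is $\nu I$. The adversary keeps the Gaussian samples and shows $0$ in all other rounds.

Fix an integer $1\le J\le\alpha T$, and split time into $J$ intervals of length at most $2T/J$. Give them independent uniform means in $\{\pm a\}^d$, where $a=\frac s4\sqrt{J/(\alpha T)}$. These means have norm at most $D$.

Condition on round $t$ being clean. Flipping one coordinate of its mean changes the law of the data by KL divergence at most $(1+2\alpha T/J)\,2a^2/s^2\le3/8$. Pinsker's inequality gives $\zeta\le1/2$. Therefore

$$\mathbb E\,\mathrm{Reg}_S\ge\alpha Ta\sqrt d/2=\tfrac18\sigma\sqrt{\beta TJ}.$$

The drift is zero if $J=1$, and is always at most $\frac\sigma{2\alpha}\sqrt{\beta/T}\,J^{3/2}$. Take $J=\max(1,\lfloor x\rfloor)$, where $x=(\alpha\bar\Phi\sqrt{T/\beta}/\sigma)^{2/3}\le\alpha T$. The drift is then at most $\bar\Phi$, and the first two terms follow.

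**Corruption, $\alpha=1/k$.** Take $\ell=k\sqrt{\nu\beta}$. We describe $k+1$ instances. Each is an $(\alpha,\beta)$-stream whose observations are i.i.d. uniform atoms.

In instance $0$, an emitted sample is a uniform atom with probability $\alpha/\beta$, and is $0$ otherwise. Its mean is zero and its covariance is at most $\nu I$. The adversary keeps the atoms and fills every other round with a uniform atom. The expected regret is $\alpha\sum_t\mathbb E\|\theta_t\|$.

In instance $i$, the source is the point mass at $x_i$. The adversary keeps an emission with probability $\alpha/\beta$, and fills every other round with a uniform atom different from $x_i$. Averaged over $i$, the expected regret is $\alpha\sum_t\mathbb E\|\theta_t-X_t\|$.

By the triangle inequality, these two quantities sum to at least $\alpha T\ell/\sqrt2=T\sqrt{\nu\beta/2}$.

**Corruption, $1/2<\alpha<1$ and $\beta=1$.** Put $\epsilon=1-\alpha$. The two laws $\alpha\delta_0+\epsilon\,\delta_{\pm\sqrt{\nu/\epsilon}\,e_1}$ have variance at most $\nu$ and means $\pm\sqrt{\nu\epsilon}\,e_1$. The adversary always shows $0$. The two expected regrets sum to at least $2\alpha T\sqrt{\nu\epsilon}$. ∎

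### 9.2 Proofs of Propositions 6.1–6.3

*Proof of Proposition 6.1.* Put $\ell=k\sqrt\nu/\lambda$ and $\gamma=\lambda^2/k$. The observations are i.i.d., equal to $0$ or a uniform atom with probability $1/2$ each. Define

$$E_0=\sum_t\mathbb E\big[\|\theta_t\|\mid X_t\ne0\big],\qquad E_1=\sum_t\mathbb E\big[\|\theta_t-X_t\|\mid X_t\ne0\big].$$

One of these is at least $T\ell/(2\sqrt2)$.

In instance $0$ the source emits with probability $1/2$. Its sample is a uniform atom with probability $\gamma$ and is $0$ otherwise, so its covariance is at most $\nu I$. Injected samples are atoms with probability $1-\gamma$ and are $0$ otherwise. The expected regret is at least $\gamma E_0/2$.

In instance $i$ the source is the point mass at $x_i$, and it emits exactly the occurrences of $x_i$. Averaged over $i$, the expected regret is $E_1/(2k)$. Since $4\sqrt2<6$, the claim follows. ∎

*Proof of Proposition 6.2.* Let the observations be i.i.d. uniform on $\{\pm D\}$. The source emits all of them, or only the positive ones, or only the negative ones. The three regrets sum to $\sum_t(|\theta_t|+|\theta_t-X_t|)\ge TD$. ∎

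*Proof of Proposition 6.3.* Fix the estimator's coins, and draw the means independently and uniformly from $\{\pm\sqrt\nu/2\}^d$. Let $\mathsf M$ be the memory before round $t$. By independence, $\sum_iI(\mu_i;\mathsf M)\le kd/100$.

Given that round $t$ comes from source $i$, the variables $X_t$ and $\mathsf M$ are conditionally independent given $\mu_i$. Hence

$$\sum_jI(\mu_{ij};\mathsf M,X_t)\le I(\mu_i;\mathsf M)+I(\mu_i;X_t)\le I(\mu_i;\mathsf M)+d/8.$$

The information about a uniform sign is at least $\zeta^2/2$. So the average of $\zeta$ over $i$ and $j$ is at most $\sqrt{0.27}<0.6$, and the expected error is at least $\sigma/5$. ∎

## 10 Convexity-based inequalities

### 10.1 Notation

Fix a resolution $r$. Until Section 11.5, a "round" is a round of Algorithm 1, which may be a batch, and $\nu,\sigma,\lambda$ are the parameters of that copy. In all cases $q\le1/(32K)$ and $B\le2\lambda/q$.

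Let $\mathcal F_t$ be the history through round $t$, including the adversary's next choice of emission and law. We use only the following two properties of the stream. There is a random vector field $\xi_t$ such that:

- $\mathbb E[\xi_t(\theta)\xi_t(\theta)^\top\mid\mathcal F_{t-1}]\preceq a_t\Sigma$ for each $\theta$, where $a_t$ is predictable;
- on clean rounds, $a_t=1$ and $\nabla f_t=\nabla\mathcal R_t+\xi_t$, with $\mathcal R_t$ being $1$-strongly convex and $\kappa$-smooth.

For $b=1$, take $\xi_t=a_t(\nabla\mathcal L(Z_t,\cdot)-\nabla\mathcal R_t)$. For $b>1$, average these fields over the batch, set $a_t=1$, and call the batch clean if all its rounds are. The risk of a clean batch is the average risk. The averaged fields are martingale differences, so the first property holds with $\Sigma/b$.

For an interval $I$, let $T_I,N_I,n_I,\Lambda_I$ be the counts within $I$, and set

$$Q(I)=1+\sigma\sqrt{N_I}/r+q(\lambda N_I+T_I/\lambda).$$

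Call a pair $(c,c')$ *misleading* at round $t$ if

$$\Big|\int_0^1\langle\xi_t(c'+s(c-c')),c-c'\rangle\,ds\Big|>r\|c-c'\|.$$

By Jensen's and Markov's inequalities, a predictable pair is misleading with conditional probability at most $a_tq^2$.

An *anchor* $(\mathcal R^\circ,\theta^\circ)$ is the risk and minimizer of one of the $T$ original rounds. An interval is *calm* for an anchor if the anchor is determined by the end of the interval's first round, and every clean round in the interval satisfies

$$\text{(A)}\quad\|\nabla\mathcal R_t(\theta^\circ)\|\le r,\qquad\text{or}\qquad\text{(B)}\quad\sup_\theta\|\nabla\mathcal R_t(\theta)-\nabla\mathcal R^\circ(\theta)\|\le r,$$

according to the setting. Condition (B) implies condition (A).

Let $\rho(c)=\|c-\theta^\circ\|$. We define a potential $V$, a magnitude $g$, a unit vector $u$ and a constant $\chi$.

- In (A): $V=g=\rho$, $gu=c-\theta^\circ$, and $\chi=\sqrt\kappa$.
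- In (B): $V=\sqrt{2(\mathcal R^\circ(c)-\mathcal R^\circ(\theta^\circ))}$, $gu=\nabla\mathcal R^\circ(c)$, and $\chi=1$.

In both settings the choice of $h$ gives

$$\chi(1-\eta/4)^h\le1-\eta/4.\tag{2}$$

### 10.2 Steps and comparisons

**Lemma 10.1.** The following hold at a clean round of a calm interval.

(a) We have $\rho\le V\le\sqrt\kappa\rho$ and $V\le g\le\kappa V$. Also $\langle\nabla\mathcal R_t(c),u\rangle\ge g-r$ and $\|\nabla\mathcal R_t(c)\|\le\kappa g+r$.

(b) If $\langle v,u\rangle\ge g/2$ and $\|v\|\le8\kappa g$, then $V(\Pi_\Theta(c-\eta v))\le(1-\eta/4)V(c)$.

(c) If $f_t(c)\le f_t(c')$ and $(c,c')$ is not misleading, then $\rho(c)\le\sqrt\kappa\rho(c')+4r$ and $V(c)\le\chi V(c')+4r$.

*Proof.* Part (a) follows directly from strong convexity, smoothness and calmness.

For (b), in setting (A) expand the square and use that projection is nonexpansive. In setting (B) use smoothness of $\mathcal R^\circ$. Either way, the new squared potential is at most

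$$V^2-\eta g^2+64\kappa^3\eta^2g^2=V^2-\eta g^2/2\le(1-\eta/2)V^2.$$

For (c), the hypothesis gives $\mathcal R_t(c)-\mathcal R_t(c')\le r\|c-c'\|$. Write $\rho=\rho(c)$ and $\rho'=\rho(c')$. Expanding $\mathcal R_t$ at $\theta^\circ$ gives

$$\rho^2/2-r\rho\le\kappa\rho'^2/2+r\rho'+r(\rho+\rho').$$

Hence $(\rho-2r)^2\le(\sqrt\kappa\rho'+2r)^2$. This proves the first inequality, and also the second in setting (A). In setting (B),

$$\tfrac12\big(V(c)^2-V(c')^2\big)\le2r\|c-c'\|\le2r\big(V(c)+V(c')\big),$$

which gives $V(c)\le V(c')+4r$. ∎

## 11 Proof of Theorem 4.1

### 11.1 The denoiser

**Lemma 11.1.** After any $j$ inputs, the following hold.

(a) $\operatorname{tr}(e^A\Sigma)\le\sigma^2+2\nu j$.

(b) For every unit vector $u$, the sum of $\langle u,y-v\rangle^2$ over accepted inputs is at most $G^2\ln(1+2j)$.

(c) An input $y=\mu+\xi$ with $\|\mu\|\le\tau/2$ and $\xi^\top e^A\xi\le G^2/4$ is accepted, and then $\|v\|\le\tau$.

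*Proof.* For an accepted input put $x=(I-P)y/G$. Then $\|x\|\le1$, so $e^{xx^\top}\preceq I+2xx^\top$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices. It gives

$$\operatorname{tr}e^{A+xx^\top}\le\operatorname{tr}e^A+2x^\top e^Ax.$$

Since $(I-P)e^A=P/\varepsilon$,

$$x^\top e^Ax=\frac{y^\top P(I-P)y}{\varepsilon G^2}\le\frac{y^\top Py}{\tau^2}\le1.$$

Hence $\operatorname{tr}(e^A-I)\le2j$. As $e^A-I\succeq0$, this proves (a). It also gives $\|A\|\le\ln(1+2j)$, which is (b).

For (c), use $I\preceq e^A$ to get $\|y\|\le\tau/2+G/2\le G$. Use $P\preceq I$ and $P\preceq\varepsilon e^A$ to get $\sqrt{y^\top Py}\le\tau/2+\sqrt\varepsilon\,G/2=\tau$. Finally, $\|Py\|^2\le y^\top Py$. ∎

### 11.2 The good event

Suppose that $U_t\in[0,1]$ is adapted and $\mathbb E[U_t\mid\mathcal F_{t-1}]\le\pi_t$, with $\pi_t$ predictable. Then $\exp\sum(U_t-2\pi_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$, all partial sums satisfy

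$$\sum U_t\le2\sum\pi_t+L.\tag{3}$$

There are at most $\mathcal N$ nodes, and their labels and birth times are deterministic. The weights $w_t$ used in round $t$ are predictable and total at most $2B$. Moreover $p_t\le w_t$.

We apply (3) to four families of processes. The first three run from the round after the birth of a node $c$ to the end of its epoch.

**(E1)** For each denoiser of $c$, the indicator of $\xi_t(c)^\top e^A\xi_t(c)>G^2/4$. By Lemma 11.1(a), after $j$ inputs we may take $\pi_t=4a_t(\sigma^2+2\nu j)/G^2$.

**(E2)** For each anchor determined by the birth of $c$, the indicator of $|\langle u(c),\xi_t(c)\rangle|>r$. Here $\pi_t=a_tq^2$.

**(E3)** The indicator that $(z_t,c)$ is misleading. Its conditional mean is at most $\sum_{c'}w_t(c')\,a_tq^2\le2Bq^2a_t$, so we take $\pi_t=4\lambda qa_t$.

**(E4)** For each anchor and each starting round, one process defined in Lemma 11.5.

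Over all resolutions there are at most $4T\mathcal N^2$ processes. So (3) holds for all of them with probability at least $1-\delta$. We work on this event from now on. The remaining arguments are deterministic, and apply to intervals chosen with hindsight.

### 11.3 A calm interval within one epoch

In the next two lemmas, $I$ is calm and lies within one epoch. The node $c$ is born at a round $s\in I$, and $I'=(s,t]\subseteq I$.

**Lemma 11.2 (Voting).** In all but $8LQ(I)$ rounds of $I'$, the output $z$ has loss at most that of $c$, and $(z,c)$ is not misleading.

*Proof.* If $p_t(c)<w_t(c)$, the unit of weight is exhausted at or before $c$, so $f_t(z_t)\le f_t(c)$. Otherwise $w_t(c)\le1$ and the weight of $c$ doubles. This can happen at most $1+\log_2(1/\omega)\le L$ times in a block.

Together with (E3), the number of exceptions is at most

$$L(2+T_{I'}/B)+8\lambda qN_{I'}+L\le8LQ(I).\qquad∎$$

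**Lemma 11.3 (Proposing).** Suppose that $8r\le V(c)\le\sqrt\kappa D$, and that no child of $c$ born during $I'$ has potential at most $(1-\eta/4)V(c)$. Then $n_{I'}\le1100\kappa^2LQ(I)$.

*Proof.* We have $8r\le g\le\kappa^{3/2}D$ and $D\le2Tr$. So the grid contains a threshold $\tau\in[4\kappa g,8\kappa g)$. Fix any grid value of $G$ for this $\tau$.

Consider a clean round in which the indicators (E1) and (E2) vanish. Since $\|\nabla\mathcal R_t(c)\|\le\kappa g+r\le\tau/2$, the input $y=\nabla f_t(c)$ is accepted, and $\|v\|\le8\kappa g$. If also $|\langle u,y-v\rangle|\le g/4$, then

$$\langle u,v\rangle\ge g-2r-g/4\ge g/2.$$

Lemma 10.1(b) would then produce a child of the excluded kind.

So every clean round triggers (E1), triggers (E2), or is accepted with $|\langle u,y-v\rangle|>g/4$. Put $x=\sqrt{N_{I'}(\sigma^2+2\nu T_{I'})}$. By (3) and Lemma 11.1(b),

$$n_{I'}\le8x^2/G^2+2q^2N_{I'}+2L+16G^2L/g^2.$$

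Choose the smallest grid value with $G^2\ge gx$. Then $G^2\le\max(\tau^2,4gx)$, and

$$n_{I'}\le1026\kappa^2L+72Lx/g+2q^2N_{I'}.$$

If there is no such grid value, then $x/g>4^H\ge T$, and the last inequality holds trivially.

To conclude, use $g\ge8r$ and $x/r\le\sigma\sqrt{N_I}/r+q\sqrt{2N_IT_I}\le Q(I)$. ∎

Set

$$\rho_0=32r/\eta,\qquad\rho_1=33\sqrt\kappa\,r/\eta,\qquad\rho_2=3\sqrt\kappa\rho_1+4r.$$

Then $\sqrt\kappa\rho_0+4r\le\rho_1$ and $\rho_2+r\le\varrho r$. For $i=1,2$, let $m_i(I)$ count the clean rounds of $I$ with $\rho(z_t)>\rho_i$. Clearly $m_2\le m_1$.

**Lemma 11.4.** If $I$ is calm and lies within one epoch, then $m_1(I)\le KQ(I)$.

*Proof.* Start at the node $\theta_0$ born in the first round of $I$. Its potential is at most $\sqrt\kappa D$. While the current node $c$ has $V(c)>\rho_0$, move on as follows.

- If its depth is below $h$, move to its first child with potential at most $(1-\eta/4)V(c)$.
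- If its depth is $h$, move to the first later output with potential at most $\chi V(c)+4r$. This output is a node of depth zero.

Stop if $I$ ends first.

By (2), a full cycle of $h+1$ moves takes a potential $V>\rho_0$ to at most

$$(1-\eta/4)V+4r\le(1-\eta/8)V.$$

So the potential never exceeds $\sqrt\kappa D\le2\sqrt\kappa Tr$. There are at most $9H/\eta$ cycles, and hence at most $18hH/\eta$ moves. By Lemmas 11.2 and 11.3, each move, finished or not, takes at most $1101\kappa^2LQ(I)$ clean rounds.

Suppose that a node with $V\le\rho_0$ is reached. By Lemmas 11.2 and 10.1(c), all but $8LQ(I)$ of the later clean rounds have $\rho(z_t)\le\rho_1$. Adding these counts and the first round gives at most $KQ(I)$. ∎

### 11.4 A calm interval of any length

**Lemma 11.5.** Every calm interval $I$ satisfies $m_2(I)\le3KQ(I)$. If $\lambda=1$, it also satisfies

$$m_2(I)\le27K\,Q_0,\qquad\text{where } Q_0=1+\sigma\sqrt{N_I}/r+q\Lambda_I.$$

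*Proof.* Cut $I$ at epoch boundaries into at most $2+T_I/W$ *pieces*. Each is calm. Since $W\ge\lambda/q$ and $W\ge\sigma^2/\nu$, we have

$$\frac{T_I}W\le\frac{qT_I}\lambda,\qquad\frac\sigma r\sqrt{\frac{N_IT_I}W}\le q\sqrt{N_IT_I}\le\frac q2\Big(\lambda N_I+\frac{T_I}\lambda\Big).$$

By Cauchy–Schwarz, the values of $Q$ on the pieces therefore sum to at most $3Q(I)$. Lemma 11.4 gives the first claim.

Now let $\lambda=1$. Call a piece *guarded* if the preceding epoch lies in $I$ and the piece's incumbent has $\rho(\iota)\le3\rho_1$. We bound three contributions.

*The first two pieces.* Let $I'$ be one of them. If $W=B$, then $qn_{I'}\le2$. Otherwise $W\le2\sigma^2/\nu$, and

$$qn_{I'}\le q\sqrt{WN_I}\le\sqrt2\,\sigma\sqrt{N_I}/r.$$

Since $N_{I'}+T_{I'}\le2(n_{I'}+\Lambda_I)$, we get $Q(I')\le5Q_0$. These two pieces contribute at most $10KQ_0$.

*Later unguarded pieces.* Every piece has $Q\le1+\sigma\sqrt W/r+2qW\le4qW$. So it has $m_1\le4KqW\le W/8$.

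Consider an epoch in $I$ with at most $W/4$ non-clean rounds. More than half of its outputs lie within $\rho_1$ of $\theta^\circ$. The ball defining the next incumbent thus has radius at most $2\rho_1$ and contains one of those outputs. The next piece is therefore guarded.

It follows that there are at most $4\Lambda_I/W$ later unguarded pieces. They contribute at most $16Kq\Lambda_I$.

*Guarded pieces.* Call a candidate *far* if $\rho(c)>\rho_2$. Let $\mathcal B_t$ be the set of far candidates $c$ for which $(c,\iota)$ is misleading at round $t$. Define

$$U_t=\tfrac12\big(p_t(\mathcal B_t)+\mathbf 1\{z_t\in\mathcal B_t\}\big).$$

This is the process (E4). For a given anchor and starting round $s$, it is active in rounds whose preceding epoch begins at or after $s$ and whose incumbent has $\rho(\iota)\le3\rho_1$. It is zero in other rounds. Activity is predictable, and in active rounds we may take $\pi_t=q^2w_t(\text{far})$. When $s$ is the first round of $I$, the active rounds of $I$ are exactly those of the guarded pieces.

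The incumbent has weight at least $1$, so every candidate in the support of $p_t$ has loss at most $f_t(\iota)$. By Lemma 10.1(c), in a clean guarded round every far candidate in that support belongs to $\mathcal B_t$. Such a round adds at most $2U_t$ to the far weight. A non-clean round adds at most $1$, and the initial weights of all nodes total at most $1/T$.

Weights are reset every $B$ rounds. Writing $\mathcal U=\sum_{t\in I}U_t$, inequality (3) gives

$$\mathcal U\le2q^2(1+B\Lambda_I+2B\,\mathcal U)+L\le2+4q\Lambda_I+8q\,\mathcal U+L.$$

Since $8q\le1/2$, we obtain $\mathcal U\le4+8q\Lambda_I+2L$. Each clean guarded round with a far output has $U_t\ge1/2$. The guarded pieces thus contribute at most $2\mathcal U\le KQ_0$.

The three contributions sum to at most $27KQ_0$. ∎

### 11.5 Completing the proof

We return to the original rounds and parameters. Start an interval at the first clean round, and take that round as its anchor. Start a new interval, with a new anchor, at the first clean round that violates

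- $\|\theta^*_t-\theta^\circ\|\le r/\kappa$ in setting (A), or
- $\sup_\theta\|\nabla\mathcal R_t(\theta)-\nabla\mathcal R^\circ(\theta)\|\le r$ in setting (B).

Continuing in this way produces at most $J$ calm intervals. On their clean rounds $\|\theta^*_t-\theta^\circ\|\le r$, using strong convexity in setting (B). So an estimate within $\rho_2$ of the anchor is within $\varrho r$ of the target.

If $b=1$, sum Lemma 11.5 over these intervals and apply Cauchy–Schwarz. This proves (a).

If $b>1$, the batches contained in one interval $I$ form a calm interval for the batched copy. There are at most $T_I/b$ of them, and at most $\Lambda_I$ are not clean. A clean round of $I$ can count towards $M_r$ only if the preceding batch is not contained in $I$, is not clean, or counts towards $m_2$. By Lemma 11.5, the number of such rounds is at most

$$2b+b\Lambda_I+27Kb\Big(1+\frac{\sigma\sqrt{T_I}}{br}+\Lambda_I\Big).$$

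Sum over the intervals and use $b\le2(32K)^2\nu/r^2$. This proves (b). ∎

## 12 Proof of Theorem 5.1

**From mistakes to regret.** At a clean round, call resolution $j$ *wrong* if $\|\theta_t^{(j)}-\theta_t^*\|>\varrho r_j$.

If no resolution is wrong, Algorithm 2 selects the finest one, and the error is at most $\varrho D/T$. Otherwise let $j$ be the first wrong one. The selected index is at least $j-1$, so the error is at most

$$2\varrho r_j+\sum_{i\ge j}3\varrho r_i\le8\varrho r_j.$$

Therefore

$$\mathrm{Reg}_S\le\varrho D+8\varrho\sum_jr_jM_{r_j}.\tag{4}$$

**Bounding one term.** We always have $rM_r\le rn$ and $rJ\le D+\kappa\Psi$. The inequality $\min(x,y)\le x^{1/3}y^{2/3}$ gives

$$\min\big(rn,\sigma\sqrt{NJ}\big)\le\sigma\sqrt N+(\kappa\sigma^2Nn\Psi)^{1/3}.\tag{5}$$

Both values of $\mathcal C$ in the theorem are at least $\sqrt{\nu n\Lambda}$. There are three cases.

- If $b=1$, use Theorem 4.1(a), inequality (5), and $\sqrt\nu\,\Lambda\le\sqrt{\nu T\Lambda}$.
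- If $b>1$ and $T>2n$, then $r<32K\sqrt\nu$ and $n<\Lambda$. Hence $rM_r\le32K\sqrt{\nu n\Lambda}$.
- If $b>1$ and $T\le2n$, then $T\le2N$. Use Theorem 4.1(b) and (5), together with
$$\min(rn,\nu\Lambda/r)\le\sqrt{\nu n\Lambda},\qquad\min(rn,\nu J/r)\le\min\big(rn,\sigma\sqrt{NJ}\big).$$

In every case,

$$rM_r\le O(\kappa K^3)\Big(D+\Psi+\sigma\sqrt N+(\sigma^2Nn\Psi)^{1/3}+\mathcal C\Big).$$

There are $O(\log T)$ resolutions, and $K$ and $\varrho$ are polynomial in $\kappa$ and $\log(T/\delta)$. Substituting in (4) proves the regret bound.

**Time and memory.** Unbatched copies have $B\le2\lambda D/\sqrt\nu$, and batched copies have $B\le128K$. In both cases $W\le\sigma^2/\nu+B$.

At most $2W(W\Gamma+1)^h$ nodes are alive at once. Each denoiser matrix is a sum of at most $W$ rank-one terms, so it can be stored and applied with $d\cdot\mathrm{poly}(W)$ resources. The candidates do not change during a batch, so a batched copy needs only running sums of their losses and gradients. This gives the stated bound. ∎
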